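# Probability-Free Guarantees for Link Insertion with Uncertain Seeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence maximization with augmentation for uncertain seeds (IMAUS) asks for $k$ new links that maximize the expected spread of an independent cascade. Each link leaves a seed user who joins the campaign only with some probability. The known guarantee, due to Chen and Tang, is a data-dependent sandwich ratio, which can be $O(1/n)$ on $n$ nodes even with two seeds and $k=2$. We give guarantees that depend on neither the probabilities nor the network size. Let $s$ be the number of seeds whose activation probability lies strictly between 0 and 1. On every instance, a randomized polynomial-time algorithm achieves the ratio $(1-\varepsilon)(1-1/e)\cdot 0.305^{\min\{s,k\}}$. The exponential dependence on $s$ is necessary: for every fixed $s$, the ratio $(1-1/e)^{s+1}+\varepsilon$ is NP-hard to achieve. For fixed $s$, a second randomized polynomial-time algorithm matches this bound on *ordered* instances. These include all instances with at most one uncertain seed and all instances whose existing and candidate links form an acyclic graph. On general instances, the best base of the exponential remains open between $0.305$ and $1-1/e$.

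## 1 INTRODUCTION

Influence maximization [14] selects the users from whom a cascade should start. A platform can also enlarge a cascade by recommending links from given seed users to others. If the seeds are certain to participate, the spread is submodular in the inserted links, and greedy algorithms achieve the ratio $1-1/e-\varepsilon$ [7, 9, 10].

Chen and Tang [8] introduced IMAUS, in which each seed participates with a given probability. The spread $\sigma$ is then no longer submodular. Their algorithm JB-PIUS approximately maximizes a submodular lower bound $\sigma^L$ and a submodular upper bound $\sigma^U$. Their main theorem [8, Theorem 5.8] gives, with high probability, the ratio

$$\max\left\{\frac{\sigma^L(A_L^\circ)}{\sigma(A^\circ)},\ \frac{\sigma(A_U)}{\sigma^U(A_U)}\right\}\frac{1-\gamma}{1+\gamma}\,(1-1/e-\varepsilon). \tag{1}$$

Here $A^\circ$ and $A_L^\circ$ maximize $\sigma$ and $\sigma^L$, $A_U$ is the set computed for $\sigma^U$, and $\gamma$ is an estimation error. To our knowledge, this is the only published guarantee for IMAUS.

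**Applications.** Consider a sponsor with a reliable account and a few popular users who rarely join unprompted. A good plan spends some links on reaching these users and the rest on promoting them. The bound $\sigma^L$ ignores such relays, and $\sigma^U$ treats their first half as free. Both can therefore select nearly worthless links (Example 3.3).

**Challenges.** Activation may pass through many seeds in an order that varies between realizations, and a union bound over these orders has factorially many terms. Moreover, the cascade that reaches a seed and the cascade that leaves it run on the same edges. Optimizing them separately may cover the same users twice.

**Contributions.** Let $s$ count the seeds with activation probability in $(0,1)$. Let $d=s+1$ if some seed is deterministic, and $d=s$ otherwise.

1. For every fixed $d$, the ratio $(1-1/e)^d+\varepsilon$ is NP-hard to achieve, even on acyclic instances. (§3)
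2. On every instance, a randomized polynomial-time algorithm achieves $(1-\varepsilon)(1-1/e)\cdot0.305^{\min\{s,k\}}$. Together with item 1, this shows that the best polynomial-time ratio in terms of $s$ is $2^{-\Theta(s+1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (§4)
3. For every fixed $d$, a randomized polynomial-time algorithm achieves $(1-\varepsilon)(1-1/e)^d$ on ordered instances (Definition 3.2), which is optimal. In particular, with one uncertain seed and at least one deterministic seed, the approximation threshold on arbitrary networks is exactly $(1-1/e)^2$. (§5)

Like (1), these ratios concern the total spread and not its increment. JB-PIUS accepts an arbitrary third solution in its final comparison. Supplying ours gives the larger of (1) and our ratio, up to the factor $(1-\gamma)/(1+\gamma)$. This matters for large $s$, where (1) can be the better bound. Our algorithms are slower than JB-PIUS, and we report no experiments.

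**Table 1: Frequently used notations**

| Notation | Description |
|---|---|
| $U,\ s,\ d$ | The uncertain seeds, their number, and the number of sources |
| $r,\ P_0$ | The root, and the probability that some seed starts active |
| $E_x,\ A_x$ | The candidate edges leaving $x$, and $A\cap E_x$ |
| $\sigma(A),\ A^\circ$ | The spread after inserting $A$, and an optimal solution |
| $c,\ \lambda$ | $c=1-1/e$, and the root in $(0,1)$ of $\lambda=c(1-\lambda)^2$; $\lambda>0.305$ |

## 2 PRELIMINARIES

### 2.1 Influence Propagation

Let $G=(V,E)$ be a directed graph with $n$ nodes. A nonzero configuration $\mathbf p\in[0,1]^V$ has support $S$, the set of seeds. A seed $u$ is *deterministic* if $\mathbf p_u=1$ and *uncertain* otherwise. The uncertain seeds form the set $U$, and $s=|U|$. A set $E_C\subseteq(S\times V)\setminus E$ of candidate edges is given.

**Cascade model.** Each seed $u$ starts active with probability $\mathbf p_u$, and each existing or inserted edge is *live* with its own given probability. All these choices are independent. For $A\subseteq E_C$, the spread $\sigma(A)$ is the expected number of nodes reachable from the initially active seeds along live edges of $G+A$. It is monotone in $A$.

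**Rooted network.** Add a root $r\notin V$ and, for each seed $u$, a *seed edge* $\langle r,u\rangle$ with probability $\mathbf p_u$. If a candidate edge leaves a deterministic seed, move its tail to $r$, keeping parallel edges distinct. This does not change the spread. From now on, $G$ denotes the rooted network.

The candidate edges split by their tails into sets $E_x$ with $x\in\{r\}\cup U$, and we write $A_x=A\cap E_x$. Let $\Pr_H[x\leadsto v]$ be the probability that $H$ contains a live path, possibly empty, from $x$ to $v$. Then $\sigma(A)=\sum_{v\in V}\Pr_{G+A}[r\leadsto v]$.

Put $P_0=1-\prod_{u\in S}(1-\mathbf p_u)$. Either $P_0=1$ or $E_r=\emptyset$. Hence, for all $A$ and all $v\in V$,

$$\Pr_{G+A}[r\leadsto v]\le P_0\le\sigma(A). \tag{2}$$

### 2.2 Correlation, Submodularity and Sampling

An event is *increasing* if making more edges live preserves it. We use two classical inequalities for increasing events $\mathcal E_1,\dots,\mathcal E_h$ on independent edges.

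- **Harris [13].** The probability that all the events occur is at least $\prod_i\Pr[\mathcal E_i]$.
- **Van den Berg–Kesten (BK) [2].** The probability that the events are witnessed by pairwise disjoint sets of live edges is at most $\prod_i\Pr[\mathcal E_i]$.

The next observation is standard for edges with a common tail; see [3, 10].

**Lemma 2.1.** *For any network $H$ and nodes $y,v$, the function $B\mapsto\Pr_{H+B}[y\leadsto v]$ is monotone and submodular on subsets of $E_x$.*

*Proof.* Fix the states of all edges. If $y$ does not reach $x$ in $H$, then $B$ has no effect. Otherwise, $y$ reaches $v$ in $H+B$ exactly when it does so in $H$ or the head of a live edge of $B$ reaches $v$ in $H$. The indicator of this disjunction is monotone and submodular in $B$. Now take expectations. ∎

Every monotone submodular $f$ satisfies, for $|Y|=\kappa\ge1$,

$$\frac1\kappa\sum_{e\in Y}f(X+e)\ge f(X)+\frac{f(X\cup Y)-f(X)}{\kappa}. \tag{3}$$

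Suppose that $f\ge0$ is evaluated with additive error $\eta$. The usual analysis [17] then shows that $\kappa$ greedy steps produce a set of value at least $cf(Y)-2\kappa\eta$ for every $Y$ with $|Y|\le\kappa$.

**Sampling.** We estimate only averages of reachability probabilities, and probabilities of paths from $r$ are divided by $P_0$. When $P_0<1$, this division amounts to conditioning on some seed edge being live. To sample under this condition, draw the first live seed edge in a fixed order from its conditional distribution, and draw the later ones independently.

Each estimated quantity is thus the mean of a $[0,1]$-valued random variable. By Hoeffding's inequality, $O(\eta^{-2}\log(N/\delta))$ fresh simulations per estimate make all of $N$ estimates accurate to $\eta$ with probability $1-\delta$. We assume below that all estimates have their stated accuracy. Arithmetic operations and coin flips have unit cost, and $\varepsilon,\delta\in(0,1)$.

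## 3 PROBLEM FORMULATION

**Definition 3.1 (IMAUS [8]).** Given $G$, $\mathbf p$, $E_C$ and $k\le|E_C|$, find $A\subseteq E_C$ with $|A|\le k$ that maximizes $\sigma(A)$.

By monotonicity, a solution can be padded to exactly $k$ edges.

**Definition 3.2 (Sources and ordered instances).** The *sources* are the uncertain seeds, together with $r$ if some seed is deterministic. Their number is $d$. An *order* is a list $\pi=(x_1,\dots,x_d)$ of the sources, with $r$ first if it is a source. An instance is *ordered* if it has an order such that, for all $i<j$, no path of $G+E_C$ begins with an edge of $E_{x_j}$ and ends at $x_i$.

An instance is ordered if $G+E_C$ is acyclic. Since no edge enters $r$, every instance with $s\le1$ is also ordered, whatever its network.

**Example 3.3.** Take a deterministic seed $a$ and a seed $u$ with $\mathbf p_u=1/N$, where $N\ge100$. Add two out-stars of $N$ nodes with centers $y_1,y_2$, and two out-stars of three nodes with centers $z_1,z_2$. The candidate edges are $\langle a,u\rangle$, $\langle a,z_i\rangle$ and $\langle u,y_i\rangle$ for $i=1,2$. All edge probabilities are 1, and $k=2$. The pair $\{\langle a,u\rangle,\langle u,y_1\rangle\}$ has spread $N+2$.

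The bound $\sigma^L$ uses an inserted edge only if its tail starts active, so its maximum is below 8. The bound $\sigma^U$ activates the head of every live inserted edge. For $\varepsilon\le0.1$, the only $(c-\varepsilon)$-approximate maximizer of its increment is $A_U=\{\langle u,y_1\rangle,\langle u,y_2\rangle\}$, for which $\sigma(A_U)<4$ and $\sigma^U(A_U)>2N$. Thus (1) is $O(1/n)$. Theorem 5.5 guarantees a ratio arbitrarily close to $c^2\approx0.3996$ on this instance.

**Computation hardness.** Each source can force a separate loss of $1-1/e$. The proof is in Appendix A.

**Theorem 3.4.** *Fix $d\ge1$ and $\varepsilon>0$. It is NP-hard to approximate IMAUS within $(1-1/e)^d+\varepsilon$ on instances with $d$ seeds in which $G+E_C$ is acyclic. This holds both when exactly one seed is deterministic and when none is.*

## 4 RELAY STRATEGY

### 4.1 Overview

For $x\in\{r\}\cup U$, $B\subseteq E_x$ and $v\in V$, define

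$$w_x(B,v)=\begin{cases}\Pr_{G+B}[x\leadsto v],&x\in U,\\ \Pr_{G+B}[r\leadsto v]/P_0,&x=r,\end{cases}\qquad w_x(B,\star)=\frac1n\sum_{v\in V}w_x(B,v).$$

These functions take values in $[0,1]$ by (2), and they are monotone and submodular in $B$ by Lemma 2.1.

A *relay* is a sequence $x_0=r,x_1,\dots,x_h,x_{h+1}=\star$ with $x_1,\dots,x_h\in U$ and $0\le h\le s$, together with sets $B_i\subseteq E_{x_i}$ for $0\le i\le h$. Its *value* is $\prod_{i=0}^h w_{x_i}(B_i,x_{i+1})$. Algorithm 1 optimizes each hop greedily and then assembles the best relay.

**Algorithm 1: Relay**

1. For each $x\in\{r\}\cup U$ and $y\in(U\setminus\{x\})\cup\{\star\}$, run $k$ greedy steps on $w_x(\cdot,y)$, using estimates accurate to $\eta$. For $0\le\kappa\le k$, record the set $B_{xy}^\kappa$ after $\kappa$ steps and an estimate $\hat w_{xy}^\kappa\in[0,1]$ of its value.
2. Find a sequence $r=x_0,\dots,x_{h+1}=\star$ with $h\le s$, and budgets with $\sum_i\kappa_i\le k$, that maximize $\prod_i\hat w_{x_ix_{i+1}}^{\kappa_i}$.
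3. Return the union of the corresponding sets.

Step 2 is a dynamic program over the number of hops, the current node and the budget used.

### 4.2 Lower Bound

**Lemma 4.1.** *If a relay has value $W$ and edge sets $B_0,\dots,B_h$, then $\sigma(\bigcup_iB_i)\ge nP_0W$.*

*Proof.* Fix $v\in V$. Consider the events that $x_i\leadsto x_{i+1}$ in $G+B_i$, for $i<h$, and that $x_h\leadsto v$ in $G+B_h$. They are increasing and together imply $r\leadsto v$. Apply Harris's inequality and sum over $v$. ∎

### 4.3 Upper Bound

The next lemma shows that a single relay accounts for a $2^{-O(s+1)}$ fraction of the spread of any solution, even after each hop is charged a factor $c$. We rank the seeds and retain only those pieces of a path that advance in rank, which avoids a sum over permutations.

**Lemma 4.2.** *Suppose that exactly $\ell$ uncertain seeds are tails of edges of $A\subseteq E_C$. Let $M$ be the maximum of $c^{h+1}\cdot(\text{value})$ over relays with distinct $x_0,\dots,x_h$, drawn from $r$ and these seeds, and with $B_i=A_{x_i}$. Then*

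$$nP_0M\ge c\lambda^\ell\sigma(A).$$

*Proof.* **Ranking.** Let $T$ consist of $r$ and the $\ell$ seeds, and write $w_{xy}=w_x(A_x,y)$. Put $m_r=1$. For $y\in T\setminus\{r\}$, let $m_y$ be the largest product of the factors $c\,w_{xx'}$ along a sequence in $T$ from $r$ to $y$.

All factors are at most 1, so repeated nodes never help and $m_y\le1$. The seed edge to $y$ gives $m_y>0$. By the definitions of $m$ and $M$,

$$w_{xy}\le\frac{m_y}{c\,m_x},\qquad w_{x\star}\le\frac{M}{c\,m_x}. \tag{4}$$

Rename the nodes of $T$ by ranks $0,\dots,\ell$ so that $r=0$ and $1=m_0\ge m_1\ge\dots\ge m_\ell$.

**Selecting pieces.** Take a simple live path from $r$ to $v$ in $G+A$. Cut it at each uncertain seed at which it takes an inserted edge. A piece that starts at $x$ lies in $G+A_x$.

Select the last piece. While the most recently selected piece starts at a rank $i>0$, select the earliest piece that ends at a cut point of rank at least $i$. This piece precedes the one selected before it, because the piece ending at $i$ qualifies. All pieces before it end at ranks below $i$, so it also starts at a rank below $i$. The process therefore stops at rank 0.

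In path order, the selected pieces run from $i_{a-1}$ to $j_a$ for $a=1,\dots,h$, and finally from $i_h$ to $v$, where $i_0=0$ and

$$1\le i_1\le j_1<i_2\le j_2<\dots<i_h\le j_h\le\ell. \tag{5}$$

Here $j_a<i_{a+1}$ holds because the piece ending at $j_a$ precedes the earliest piece that ends at rank at least $i_{a+1}$. Call a sequence satisfying (5), possibly with $h=0$, a *pattern*.

**Bounding a pattern.** The selected pieces are edge-disjoint, and exactly one of them starts at $r$. A union bound over patterns and the BK inequality give

$$\Pr_{G+A}[r\leadsto v]\le P_0\sum_{\text{patterns}}w_{i_h}(A_{i_h},v)\prod_{a=1}^hw_{i_{a-1}j_a}.$$

Average over $v$ and apply (4). Since $m_{j_a}\le m_{i_a}$,

$$\frac{\sigma(A)}{nP_0}\le\sum_{\text{patterns}}\frac{M}{c^{h+1}}\prod_{a=1}^h\frac{m_{j_a}}{m_{i_a}}\le\frac McQ_\ell,\qquad\text{where }Q_\ell=\sum_{\text{patterns}}c^{-h}.$$

**Counting.** It remains to prove $\lambda^\ell Q_\ell\le1$. We have $Q_0=1$, and splitting by $j_1$ gives $Q_\ell=1+c^{-1}\sum_{j=1}^\ell jQ_{\ell-j}$.

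The definition of $\lambda$ says that $\sum_{j\ge1}j\lambda^j=c$. Consequently $\sum_{j>\ell}j\lambda^j\ge c\lambda^\ell$. By induction,

$$\lambda^\ell Q_\ell\le\lambda^\ell+\frac1c\sum_{j=1}^\ell j\lambda^j\le\frac1c\sum_{j\ge1}j\lambda^j=1.\qquad∎$$

### 4.4 Putting It Together

**Theorem 4.3.** *On every IMAUS instance, Algorithm 1 with $\eta=\varepsilon/(n(s+1)(2k+2))$ runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a set $A$ of at most $k$ edges with*

$$\sigma(A)\ge(1-\varepsilon)(1-1/e)\,\lambda^{\min\{s,k\}}\,\sigma(A^\circ),\qquad\lambda>0.305.$$

*Proof.* The algorithm makes polynomially many estimates and returns at most $k$ edges. Apply Lemma 4.2 to $A^\circ$, for which $\ell\le\min\{s,k\}$, and consider a relay attaining $M$. Its nodes are distinct, so the budgets $\kappa_i=|A^\circ_{x_i}|$ sum to at most $k$. The greedy guarantee gives

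$$\hat w_{x_ix_{i+1}}^{\kappa_i}\ge c\,w_{x_i}(A^\circ_{x_i},x_{i+1})-(2k+1)\eta.$$

Lowering one factor in a product of numbers from $[0,1]$ lowers the product by at most the same amount. A relay has at most $s+1$ factors. Hence Step 2 finds an estimated value of at least $M-(s+1)(2k+1)\eta$, and the chosen relay has true value at least $M-\varepsilon/n$.

Lemma 4.1 and (2) now give

$$\sigma(A)\ge nP_0M-\varepsilon P_0\ge c\lambda^\ell\sigma(A^\circ)-\varepsilon\sigma(A).$$

The theorem follows because $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

Seeds that are likely to participate need not be counted in the exponent.

**Corollary 4.4.** *For $q\in(0,1]$, let $s_q$ be the number of seeds with $\mathbf p_u<q$. The ratio $q(1-\varepsilon)(1-1/e)\lambda^{\min\{s_q,k\}}$ is achievable with the same time and probability bounds.*

*Proof.* Round every $\mathbf p_u\ge q$ up to 1, call the resulting objective $\sigma'$, and apply Theorem 4.3 to $\sigma'$. Fix the states of all edges other than seed edges. If a rounded seed reaches $v$, then $v$ was originally active with probability at least $q$. Otherwise its activation probability is unchanged. Thus $q\sigma'(A)\le\sigma(A)\le\sigma'(A)$ for all $A$. ∎

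## 5 THE OPTIMAL RATIO FOR ORDERED INSTANCES

We now give an algorithm that loses only the factor $c$ per source. It runs on every instance and competes with a new lower bound on $\sigma$, which is exact on ordered instances.

### 5.1 A One-Pass Lower Bound

Fix an order $\pi=(x_1,\dots,x_d)$. Let $H$ be $G$ together with some candidate edges, and let $A$ be a set of further candidate edges. Given the states of all edges, define sets $C_0\subseteq\dots\subseteq C_d$ as follows.

- $C_0$ is the set of nodes reachable from $r$ in $H$.
- If $x_j\notin C_{j-1}$, then $C_j=C_{j-1}$.
- If $x_j\in C_{j-1}$, then $C_j$ consists of $C_{j-1}$ and all nodes reachable in $H$ from heads of live edges of $A_{x_j}$.

Each $C_j$ is closed under live edges of $H$. For $H=G$, put $\sigma^\pi(A)=\mathbb E|C_d\cap V|$.

**Lemma 5.1.** *For every order $\pi$, we have $\sigma^L\le\sigma^\pi\le\sigma$. If $\pi$ witnesses that the instance is ordered, then $\sigma^\pi=\sigma$.*

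*Proof.* Every initially active seed lies in $C_0$, so its inserted edges are used. This gives the first inequality. Every node of $C_d$ is reachable from $r$, which gives the second.

If $\pi$ witnesses that the instance is ordered, the tails of the inserted edges on any simple path from $r$ appear in the order $\pi$. By induction along the path, every such live path lies in $C_d$. ∎

Let $\omega$ be a probability distribution on $V\cup\{x_1,\dots,x_d\}$. Define

$$f(H,\omega)=\frac1{P_0}\sum_v\omega_v\Pr_H[r\leadsto v],\qquad g_j(H,A,\omega)=\frac1{P_0}\sum_v\omega_v\Pr[v\in C_j].$$

Both lie in $[0,1]$, since $r$ is a source only when $P_0=1$. A node written in place of $\omega$ denotes the distribution concentrated on that node.

### 5.2 Separating the Last Source

Fix $j\ge1$, $u=x_j$ and $\omega$. Assume that all candidate edges in $H$ leave sources later than $u$. For $B\subseteq\bigcup_{i<j}E_{x_i}$ and $X\subseteq E_u$, define

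$$F(B,X)=f(H+B+X,\omega),\qquad a(B)=f(H+B,u),$$

$$\beta(X)=\sum_v\omega_v\Pr[\text{the head of some live edge of }X\text{ reaches }v\text{ in }H].$$

Edges leaving $u$ do not help to reach $u$, so $a(B)=f(H+B+X,u)$ for every $X$.

For the analysis, fix also a reference set $B^*\subseteq\bigcup_{i<j}E_{x_i}$, and put

$$\alpha=g_{j-1}(H,B^*,u),\qquad\psi(X)=g_j(H,B^*\cup X,\omega).$$

**Lemma 5.2.** *The following hold for all $B$ as above and all $X,Y\subseteq E_u$.*

- *(a) $F(B,\cdot)$, $\beta$ and $\psi$ are monotone and submodular.*
- *(b) $F(B,X)\ge a(B)\beta(X)$.*
- *(c) $\psi(X\cup Y)-\psi(X)\le\alpha\,(\beta(X\cup Y)-\beta(X))$.*
- *(d) $g_{j-1}(H+X,B^*,\omega)\ge\psi(X)$ and $g_{j-1}(H+X,B^*,u)\ge\alpha$.*

*Proof.* (a) The claim for $F$ is Lemma 2.1. The same disjunction argument applies to $\beta$. It also applies to $\psi$, because $C_{j-1}$ does not depend on $X$.

(b) Node $v$ is reached if $r\leadsto u$ in $H+B$ and the head of a live edge of $X$ reaches $v$ in $H$. Apply Harris's inequality to these two events.

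(c) Fix $v$, and let $R$ be the set of nodes that reach $v$ in $H$. Let $\mathcal E$ be the event that some live edge of $Y$ has its head in $R$ but no live edge of $X$ does. Then $\Pr[\mathcal E]$ is the coefficient of $\omega_v$ in $\beta(X\cup Y)-\beta(X)$.

Suppose that $v$ enters $C_j$ when $Y$ is added to $X$. Then $\mathcal E$ holds, $u\in C_{j-1}$ and $v\notin C_{j-1}$. Since $C_{j-1}$ is closed under live edges of $H$, it is disjoint from $R$. Hence $u\in C^{R}$, where $C^D$ denotes the set $C_{j-1}$ computed after deleting all edges with heads in $D$.

Fix $D$. The event $\{R=D\}\cap\mathcal E$ depends only on $X\cup Y$ and on the edges of $H$ with heads in $D$. The event $u\in C^D$ depends only on the edges of $H+B^*$ with heads outside $D$. The two events are therefore independent. The second has probability at most $P_0\alpha$, because $C^D\subseteq C_{j-1}$.

Summing over $D$ bounds the probability that $v$ enters $C_j$ by $P_0\alpha\Pr[\mathcal E]$. Multiply by $\omega_v/P_0$ and sum over $v$.

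(d) Let $C'_i$ be the sets for $H+X$ and $B^*$. By induction, $C'_i\supseteq C_i$ for $i<j$. If $u\in C_{j-1}$, then $C'_{j-1}$ contains the heads of the live edges of $X$ and everything they reach in $H$. Hence $C'_{j-1}\supseteq C_j$. ∎

### 5.3 Greedy Selection

Let $1/\eta$ be an integer, and put $\Gamma=\{0,\eta,2\eta,\dots,1\}$ and $\varepsilon_j=11(2^j-1)\eta$. We construct recursive procedures $\mathrm{Peel}_j$ with the following guarantee.

**Lemma 5.3.** *Suppose that all candidate edges in $H$ leave sources later than $x_j$. Then $\mathrm{Peel}_j(H,\omega,b)$ returns $A\subseteq\bigcup_{i\le j}E_{x_i}$ with $|A|\le b$ such that*

$$f(H+A,\omega)\ge c^jg_j(H,A^*,\omega)-\varepsilon_j$$

*for every $A^*\subseteq\bigcup_{i\le j}E_{x_i}$ with $|A^*|\le b$.*

$\mathrm{Peel}_0$ returns $\emptyset$, which satisfies the guarantee because $g_0=f$. Let $j\ge1$, assume the lemma for $j-1$, and use the notation of §5.2. Put $\rho=c^{j-1}$ and $\Delta=\varepsilon_{j-1}+3\eta$. For a distribution $\mu$ over sets $B$, write $F(\mu,X)$ and $a(\mu)$ for the expectations of $F(B,X)$ and $a(B)$.

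**Balancing two objectives.** The earlier sources must both influence users and activate $u$. The subroutine $\mathrm{Mix}(X,b',\theta)$ first computes

$$B_t=\mathrm{Peel}_{j-1}\bigl(H+X,\ (1-t)\omega+t\mathbf 1_u,\ b'\bigr)\qquad\text{for each }t\in\Gamma.$$

It estimates $F(B_t,X)$ and $a(B_t)$ to within $\eta$. It then solves a linear program for a distribution $\mu$ on these sets. The program maximizes the estimate of $F(\mu,X)$ subject to the estimate of $a(\mu)$ being at least $\theta+\eta$. The constraint is omitted when $\theta=0$. The subroutine fails if the program is infeasible.

**Lemma 5.4.** *If $|B^*|\le b'$ and $\theta\le\max\{0,\rho\alpha-\Delta\}$, then $\mathrm{Mix}(X,b',\theta)$ returns $\mu$ with $a(\mu)\ge\theta$ and $F(\mu,X)\ge\rho\psi(X)-\Delta$.*

*Proof.* The induction hypothesis and Lemma 5.2(d) give, for $t\in\Gamma$,

$$(1-t)\bigl(F(B_t,X)-\rho\psi(X)\bigr)+t\bigl(a(B_t)-\rho\alpha\bigr)\ge-\varepsilon_{j-1}.$$

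For a fixed set, the left side is 2-Lipschitz in $t$. So for every $t\in[0,1]$, the set from the nearest grid point makes it at least $-\varepsilon_{j-1}-\eta$. By the minimax theorem, some distribution $\mu^\circ$ on the computed sets satisfies both

$$F(\mu^\circ,X)\ge\rho\psi(X)-\varepsilon_{j-1}-\eta\qquad\text{and}\qquad a(\mu^\circ)\ge\rho\alpha-\varepsilon_{j-1}-\eta.$$

This distribution is feasible for the program. The returned $\mu$ therefore has $F(\mu,X)\ge F(\mu^\circ,X)-2\eta$, and the constraint ensures $a(\mu)\ge\theta$. ∎

**The potential.** We select the edges leaving $u$ in $\kappa$ rounds. Round $i$ selects an edge together with a distribution $\mu_i$, guided by

$$\Phi_i(X)=\frac1\kappa\sum_{h=1}^iF(\mu_h,X)+\Bigl(1-\frac i\kappa\Bigr)\theta\beta(X).$$

The last term treats $u$ as if it were activated independently with normalized probability $\theta$. Each round replaces a $1/\kappa$ share of this term by actual solutions for the earlier sources. Overlap between the cascades into and out of $u$ is thereby measured as the selection proceeds.

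**Algorithm 2: $\mathrm{Peel}_j(H,\omega,b)$ for $j\ge1$**

1. Set $\mathcal C\leftarrow\{\mathrm{Peel}_{j-1}(H,\omega,b)\}$.
2. For each $\kappa\in\{1,\dots,\min\{b,|E_u|\}\}$ and $\theta\in\Gamma$, start from $X_0=\emptyset$ and do the following for $i=1,\dots,\kappa$. Abandon the pair $(\kappa,\theta)$ if Mix fails.
   - For every $e\in E_u$, compute $\mu^e=\mathrm{Mix}(X_{i-1}+e,\,b-\kappa,\,\theta)$. Estimate $\Phi_i(X_{i-1}+e)$, with $\mu_i=\mu^e$, to within $\eta/\kappa$.
   - For the edge $e$ with the largest estimate, set $X_i=X_{i-1}+e$ and $\mu_i=\mu^e$.
3. For each completed pair, add to $\mathcal C$ every set $B\cup X_\kappa$ with $B$ in the support of some $\mu_i$.
4. Return the $A\in\mathcal C$ with the largest value of $f(H+A,\omega)$, estimated to within $\eta$.

*Proof of Lemma 5.3.* Every set in $\mathcal C$ has at most $b$ edges. Write $A^*=B^*\cup Y$ with $Y=A^*_u$ and $B^*=A^*\setminus Y$, and let $\kappa=|Y|$. If $\kappa=0$, the set from Step 1 suffices, since $\varepsilon_{j-1}+2\eta\le\varepsilon_j$.

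Otherwise, consider the run with this $\kappa$ and the largest $\theta\in\Gamma$ that is at most $\max\{0,\rho\alpha-\Delta\}$. Then $\theta\ge\rho\alpha-\Delta-\eta$, and Lemma 5.4 applies to every call of Mix in this run. Put $\varphi_i=\Phi_i(X_i)$, so that $\varphi_0=0$.

Fix a round $i$, and abbreviate

$$X=X_{i-1},\qquad D_\beta=\beta(X\cup Y)-\beta(X),\qquad D_\psi=\psi(X\cup Y)-\psi(X).$$

The potential obtained by choosing $e$ is $\Psi(X+e)+F(\mu^e,X+e)/\kappa$, where

$$\Psi(Z)=\frac1\kappa\sum_{h<i}F(\mu_h,Z)+\Bigl(1-\frac i\kappa\Bigr)\theta\beta(Z).$$

We average the two terms over $e\in Y$.

For the first term, $\Psi$ is monotone and submodular by Lemma 5.2(a). Since $a(\mu_h)\ge\theta$, Lemma 5.2(b) gives $\Psi(X\cup Y)\ge(1-1/\kappa)\theta\beta(X\cup Y)$. Also $\Psi(X)=\varphi_{i-1}-\theta\beta(X)/\kappa$. Inequality (3) yields

$$\frac1\kappa\sum_{e\in Y}\Psi(X+e)\ge\Bigl(1-\frac1\kappa\Bigr)\varphi_{i-1}+\frac1\kappa\Bigl(1-\frac1\kappa\Bigr)\theta D_\beta. \tag{6}$$

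For the second term, Lemma 5.4 and (3), applied to $\psi$, yield

$$\frac1\kappa\sum_{e\in Y}\frac{F(\mu^e,X+e)}\kappa\ge\frac1\kappa\Bigl(\rho\psi(X)+\frac{\rho D_\psi}\kappa-\Delta\Bigr). \tag{7}$$

Since $0\le D_\beta\le1$, Lemma 5.2(c) gives $\theta D_\beta\ge\rho D_\psi-\Delta-\eta$. When (6) and (7) are added, the coefficients of $\rho D_\psi$ sum to exactly $1/\kappa$. Moreover, $\psi(X)+D_\psi\ge\psi(Y)$. Selection by estimates loses at most $2\eta/\kappa$, so

$$\varphi_i\ge\Bigl(1-\frac1\kappa\Bigr)\varphi_{i-1}+\frac1\kappa\bigl(\rho\psi(Y)-2\Delta-3\eta\bigr).$$

Iterating, and using $c\le1-(1-1/\kappa)^\kappa\le1$, we obtain $\varphi_\kappa\ge c\rho\psi(Y)-2\Delta-3\eta$.

Finally, $\varphi_\kappa=\kappa^{-1}\sum_hF(\mu_h,X_\kappa)$ is an average of values of sets in $\mathcal C$. Step 4 loses at most $2\eta$. The lemma follows from $\psi(Y)=g_j(H,A^*,\omega)$ and $2\Delta+5\eta=\varepsilon_j$. ∎

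### 5.4 Putting It Together

**Theorem 5.5.** *There is a randomized algorithm that runs in time $(2^dn/\varepsilon)^{O(d)}\log(2/\delta)$ on every IMAUS instance with $d$ sources. With probability at least $1-\delta$, it returns a set $A$ of at most $k$ edges with*

$$\sigma(A)\ge(1-\varepsilon)(1-1/e)^d\max_\pi\max_{|A'|\le k}\sigma^\pi(A').$$

*On ordered instances, it therefore achieves $\sigma(A)\ge(1-\varepsilon)(1-1/e)^d\sigma(A^\circ)$.*

*Proof.* Let $\omega$ be uniform on $V$, and let $1/\eta=\lceil11\cdot2^dn/\varepsilon\rceil$. Run $\mathrm{Peel}_d(G,\omega,k)$ for every order, and keep the output with the best value of $f$, estimated to within $\eta$.

We have $\sigma(A)=nP_0f(G+A,\omega)$ and $\sigma^\pi(A')=nP_0g_d(G,A',\omega)$. Since $\varepsilon_d+2\eta\le\varepsilon/n$, Lemma 5.3 and (2) give

$$\sigma(A)\ge c^d\sigma^\pi(A')-\varepsilon P_0\ge c^d\sigma^\pi(A')-\varepsilon\sigma(A)$$

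for all $\pi$ and all feasible $A'$. This proves the first bound, and Lemma 5.1 gives the second.

Each call makes at most $1+k^2|E_C||\Gamma|^2$ recursive calls, together with a number of estimates and other operations polynomial in $n/\eta$. The recursion has depth $d$, there are at most $d!\le n^d$ orders, and $k\le|E_C|\le n^2$. The running time follows. ∎

The instances of Theorem 3.4 are ordered, so the two bounds meet.

**Corollary 5.6.** *For every fixed $d$, the approximation threshold of IMAUS on ordered instances with $d$ sources is $(1-1/e)^d$. Every smaller constant ratio is achievable in randomized polynomial time, and every larger one is NP-hard to achieve. In particular, the threshold is $(1-1/e)^2$ on arbitrary networks with one uncertain seed and at least one deterministic seed.*

## 6 ADDITIONAL RELATED WORK

**Influence maximization.** The live-edge description of the cascade is due to Kempe et al. [14]. The set $R$ in Lemma 5.2 is a reverse reachable set in the sense of Borgs et al. [4]. The sandwich strategy used in [8] originates with Lu et al. [16]. Badanidiyuru et al. [1] obtain the ratio $(1-1/e)^2$ for two-stage adaptive seeding, a different model in which the second selection follows an observation. Guiding greedy or local search by an auxiliary potential is a known idea; see Filmus and Ward [12].

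**Topology optimization.** For $s=0$, Theorem 4.3 recovers the guarantee of [7, 9, 10]. Castiglioni et al. [6] prove hardness results for edge addition in election manipulation that extend to influence maximization.

Ke et al. [15] study edge insertion for two-terminal reliability. They optimize the most reliable single path by a layered shortest-path computation, of which Step 2 of Algorithm 1 is an analogue. They also give a reduction from maximum coverage, whose gadget we place in series in Appendix A.

Bhaskara et al. [3] maximize the minimum pairwise connection probability in undirected graphs. They use submodularity for edges that form a star, and they bound probabilities by splitting paths. Their guarantee with $k$ edges has a loss exponential in $k$ and also depends on the optimal value.

## 7 CONCLUSION

IMAUS admits a polynomial-time guarantee that depends only on the number of uncertain seeds, and an exponential dependence on that number is unavoidable. On ordered instances with a fixed number $d$ of sources, the threshold is exactly $(1-1/e)^d$. We have not determined the threshold when inserted links can lead back to earlier seeds. There the base of the exponential lies between $0.305$ and $1-1/e$.

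## REFERENCES

[1] A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, and Y. Singer. 2016. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. In *SODA*.

[2] J. van den Berg and H. Kesten. 1985. Inequalities with applications to percolation and reliability. *Journal of Applied Probability* 22.

[3] A. Bhaskara, A. Crane, S. Jain, M. M. H. U. Mazumder, B. D. Sullivan, and P. Yalamanchili. 2024. Optimizing information access in networks via edge augmentation. arXiv:2407.02624.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*.

[5] J. Cardinal, S. Fiorini, and G. Joret. 2008. Tight results on minimum entropy set cover. *Algorithmica* 51.

[6] M. Castiglioni, D. Ferraioli, N. Gatti, and G. Landriani. 2019. Election manipulation on social networks: Seeding, edge removal, edge addition. arXiv:1911.06198.

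[7] X. Chen, Y. Song, and J. Tang. 2024. Link recommendation to augment influence diffusion with provable guarantees. In *The Web Conference*.

[8] X. Chen and J. Tang. 2026. Augmenting social influence of uncertain seeds via probabilistic link insertion. *PVLDB* 19.

[9] F. Corò, G. D'Angelo, and Y. Velaj. 2021. Link recommendation for social influence maximization. *ACM TKDD* 15, 6.

[10] G. D'Angelo, L. Severini, and Y. Velaj. 2019. Recommending links through influence maximization. *Theoretical Computer Science* 764.

[11] U. Feige, L. Lovász, and P. Tetali. 2004. Approximating min sum set cover. *Algorithmica* 40.

[12] Y. Filmus and J. Ward. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43.

[13] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

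[14] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[15] X. Ke, A. Khan, M. Al Hasan, and R. Rezvansangsari. 2019. Reliability maximization in uncertain graphs. arXiv:1903.08587.

[16] W. Lu, W. Chen, and L. V. S. Lakshmanan. 2015. From competition to complementarity: Comparative influence diffusion and maximization. *PVLDB* 9, 2.

[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14.

## A MISSING PROOFS

We use the following form of the hardness of maximum coverage, due to Feige, Lovász and Tetali [11]; see also [5].

**Lemma A.1 ([11]).** *Fix constants $b\ge1$ and $\xi>0$. Given a set system on $N$ elements and an integer $t$, it is NP-hard to distinguish the following cases.*

- *Yes: some $t$ sets cover all elements.*
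- *No: for every $1\le i\le bt$, any $i$ sets cover at most a fraction $1-(1-1/t)^i+\xi$ of the elements.*

*Proof of Theorem 3.4.* Apply Lemma A.1 with $b=d$ and a small rational $\xi\in(0,1)$, fixed below in terms of $d$ and $\varepsilon$. Instances with bounded $t$ can be decided by enumeration, so we may assume $1-(1-1/t)^t\le c+\xi$.

**Construction.** Create seeds $u_1,\dots,u_d$ and a non-seed node $u_{d+1}$. Give $u_1$ the activation probability $p_1=1$ or $p_1=1/2$, according to which version of the theorem is being proved. Give every other seed the probability $\xi^{d+1}$.

For each $i\le d$, create a separate copy of the set system, with a node for every set and every element. Add:

- a candidate edge of probability 1 from $u_i$ to each set node;
- an edge of probability 1 from each set node to each of its elements;
- an edge of probability $\xi/N$ from each element node to $u_{i+1}$.

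Let $n_0$ be the number of nodes so far. Attach $M=\lceil n_0/\xi^{d+1}\rceil$ leaves to $u_{d+1}$ by edges of probability 1, and set $k=dt$. The instance has polynomial size, and $G+E_C$ is acyclic.

**Spread of a solution.** Suppose that $A$ selects $k_i$ sets in copy $i$, covering a fraction $y_i$ of its elements. Given that $u_i$ is active, copy $i$ activates $u_{i+1}$ with probability $1-(1-\xi/N)^{y_iN}$. This is at most $\xi y_i$, and it is at least $\xi(1-\xi)$ when $y_i=1$.

The activation probabilities $z_i$ of the nodes $u_i$ therefore satisfy $z_1=p_1$ and $z_{i+1}\le\xi^{d+1}+\xi y_iz_i$. Hence

$$\sigma(A)\le n_0+Mz_{d+1}\le M\xi^d\Bigl(p_1\prod_iy_i+(d+1)\xi\Bigr). \tag{8}$$

**Yes case.** Selecting a cover in every copy gives $\sigma(A^\circ)\ge Mp_1\xi^d(1-\xi)^d$. By (8) and $p_1\ge1/2$, every $(c^d+\varepsilon)$-approximate solution satisfies

$$\prod_iy_i\ge(c^d+\varepsilon)(1-\xi)^d-2(d+1)\xi. \tag{9}$$

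**No case.** Every feasible solution has $\sum_ik_i\le dt$ and $y_i\le1-(1-1/t)^{k_i}+\xi$. All factors below lie in $[0,1]$. The AM–GM inequality and the concavity of the increasing function $x\mapsto1-(1-1/t)^x$ give

$$\prod_iy_i\le\prod_i\bigl(1-(1-1/t)^{k_i}\bigr)+d\xi\le\bigl(1-(1-1/t)^t\bigr)^d+d\xi\le c^d+2d\xi. \tag{10}$$

Choose $\xi$ so small that the right side of (9) exceeds that of (10). Computing $\prod_iy_i$ for an approximate solution then distinguishes the two cases. ∎
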